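# Separating Model Error from Noise: Design-by-Design Minimax Rates in Gaussian Hölder Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Hierarchical local regression (HLR) has two variance components: the noise variance, and the mean squared departure of the response from a global parametric model. We determine how accurately each can be learned from a given fixed design with Gaussian noise. The global model is linear in its $p$ parameters. The departure lies in a Hölder ball on $\mathbb R^d$ with known radius $L$ and any known smoothness $\beta>0$, and is measured in $L^2(Q)$ for an arbitrary distribution $Q$. Up to constants depending only on $\beta$, $d$ and $p$, the smallest detectable departure and the minimax error in estimating its size both equal the value of one extremal problem over local effects with disjoint supports. For known noise variance this holds for every design. For an unknown variance of at most one, it holds for every design of $N$ points in the unit cube, provided $L\le N^{\beta/(2d)}$. In that setting we also determine the minimax error for the variance itself, through a count of near replicates. Two applications give explicit rates.

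**Keywords:** Hierarchical local regression, Variance components, Lack of fit, Near replicates, Minimax risk, Whitney extension.

## 1 Introduction

The residuals of a parametric fit mix measurement noise with the error of the model. Exact replicates separate the two. Without replicates, the separation rests on smoothness and on the positions of the observations. In several dimensions these positions are seldom regular. They form clusters, leave holes and gather near curves, and the model may have to be assessed where few of them lie.

This problem is central to the hierarchical local regression of Sadegh & Öjelund (n.d.); see Hjort (2026) for a related method. HLR treats local values of the response as random effects with variance $\eta^2$ around a parametric attraction surface, observed with noise variance $\sigma^2$. Its predictions depend on estimates of both components. Sadegh and Öjelund leave open how kernels should be placed for this estimation, and they suggest validating the global model by testing whether $\eta$ vanishes. Their first experiment shows the difficulty. The true noise variance is $0.04$, but with 400 observations three placement schemes give estimates from $0.15$ to $0.33$, and estimates of $\eta^2$ from $0.21$ to $0.46$. We ask what any method can learn about the two components from a given design.

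For regular designs the answer is classical. The smallest detectable departure has order $N^{-2\beta/(4\beta+d)}$ in the white noise model (Ingster & Suslina, 2003), and the $L^2$ norm can be estimated at the testing rate (Lepski, Nemirovski, & Spokoiny, 1999). Guerre & Lavergne (2002) and Ingster & Sapatinas (2009) treat regression with regular random designs. Difference-based variance estimation (Rice, 1984; Spokoiny, 2002) has matching lower bounds on grids (Wang, Brown, Cai, & Levine, 2008; Cai, Levine, & Wang, 2009). For general fixed designs there are tests based on near replicates (Christensen, 1989) and on model selection (Baraud, Huet, & Laurent, 2003), without a minimax lower bound for each design. The closest analogues of our question are the testing rates for an individual null density of Balakrishnan & Wasserman (2019) and Chhor & Carpentier (2021). To our knowledge, no published result gives the regression rates for an unrestricted design and general smoothness.

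Theorem 1 gives these rates for Gaussian noise, a linear global model and a known Hölder ball. No density, spacing or doubling condition is imposed. When the variance is unknown, we assume that the design lies in the unit cube and that the Hölder radius is not too large. The upper bounds are attained by a difference-based variance estimator and a quadratic statistic of the type used by Härdle & Mammen (1993). The lower bounds come from independent local effects on disjoint kernels, which is the structure that HLR postulates.

The main obstacle arises for $\beta>1$. A design may then determine a level at one scale and a slope at a very different scale, and the restriction of the Hölder ball to the design has no simple coordinates. General results for polytopes lose logarithmic factors (Javanmard & Zhang, 2012, for estimation). We construct a hierarchy with a bounded number of bandwidths at each point. It shows that every ellipsoid of hard alternatives can be replaced by local effects with disjoint supports, in the spirit of the hardest rectangular subproblems of Donoho, Liu, & MacGibbon (1990). The idea that a convex set of Taylor polynomials changes shape at only boundedly many scales comes from Whitney extension theory (Fefferman, 2005a; Carruth, Frei-Pearson, Israel, & Klartag, 2020). For unknown variance we combine extension theorems of Fefferman and Luli with the moment matching of Wang et al. (2008).

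Section 2 sets up the problem and states the theorem. Section 3 evaluates the rates in two situations, Section 4 discusses limitations, and the appendix contains the proofs.

## 2 Motivation and Formulation

Let $x_1,\dots,x_N\in\mathbb R^d$ be fixed points, with repetitions allowed. For a function $f$ write $\bar f=(f(x_1),\dots,f(x_N))^\top$. We observe

$$y=\bar\phi+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_N).\tag{2.1}$$

Either $\sigma=1$ is known, or $\sigma\in(0,1]$ is unknown. The Euclidean norm is $|\cdot|$ and the Frobenius (Hilbert–Schmidt) norm is $\|\cdot\|_F$.

**Global assumptions:** Write $\beta=m+\alpha$ with $m$ a nonnegative integer and $0<\alpha\le1$. Define

$$\|g\|_\beta=\max\Big\{\max_{|a|\le m}\sup_x|\partial^ag(x)|,\ \max_{|a|=m}\sup_{x\ne z}\frac{|\partial^ag(x)-\partial^ag(z)|}{|x-z|^\alpha}\Big\},\qquad K=\{g:\|g\|_\beta\le L\}.$$

Let $Q$ be any Borel probability measure on $\mathbb R^d$. It specifies where the global model is assessed and need not be related to the design. The attraction surfaces form a linear space $V$ of dimension $p$, whose members are Borel functions in $L^2(Q)$. They need not be smooth. We assume

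$$\phi\in\mathcal F=V+K.$$

For a nonrandom response, the counterpart of the HLR parameter $\eta$ is the *model error*

$$\eta(\phi)=\min_{v\in V}\|\phi-v\|_Q=\|\Pi\phi\|_Q,$$

where $\|\cdot\|_Q$ is the norm of $L^2(Q)$ and $\Pi$ projects onto the orthogonal complement of $V$.

**Measures of difficulty:** The minimax errors for the two components are

$$r_\eta=\inf_{\hat\eta}\sup E|\hat\eta-\eta(\phi)|,\qquad r_\sigma=\inf_{\hat\sigma^2}\sup E|\hat\sigma^2-\sigma^2|,$$

with suprema over $\phi\in\mathcal F$ and the admissible $\sigma$. The *detection radius* $\rho$ is the infimum of those $r>0$ for which some test, at every admissible $\sigma$, rejects with probability at most $0.05$ when $\phi\in V$, and at least $0.95$ when $\phi\in\mathcal F$ and $\eta(\phi)\ge r$. Procedures may depend on the design and on $\beta,L,V,Q$.

**Local effects:** A *system* is a finite collection of functions $\psi_j$ such that no two are nonzero at the same point and all signed sums $\sum_j\pm\psi_j$ belong to $\mathcal F$. For $t\ge0$ let

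$$\Lambda(t)^2=\sup\Big\{\sum_j\eta(\psi_j)^2:\ (\psi_j)\text{ is a system and }\sum_j\big(|\bar\psi_j|^2-t\big)_+^2\le1\Big\}.\tag{2.2}$$

The constraint limits the evidence that randomly signed effects leave in the data. Each effect has a free allowance $t$, which will represent the uncertainty about $\sigma^2$. Averaging over signs shows that $\Lambda(t)\le L$.

**Near replicates:** A *$\delta$-contrast* is a unit vector $w\in\mathbb R^N$ with $|w^\top\bar g|\le\delta$ for all $g\in K$. For example, the normalized difference of two exact replicates is a $0$-contrast. Let $n(\delta)$ be the largest number of $\delta$-contrasts with disjoint supports, and put

$$\tau=\inf_{\delta>0}\Big\{\delta^2+\frac1{\sqrt{n(\delta)+1}}\Big\}.\tag{2.3}$$

Then $(N+1)^{-1/2}\le\tau\le1$.

**Estimation of the variance components:** If $\sigma$ is known, set $\hat\sigma=\sigma$. Otherwise choose $\delta$ for which the expression in (2.3) is at most $2\tau$. If $n(\delta)\le2p$, set $\hat\sigma^2=1$. If $n(\delta)>2p$, take $n(\delta)$ disjoint $\delta$-contrasts and let $W$ consist of the vectors in their span that are orthogonal to $\bar V=\{\bar v:v\in V\}$. With $P_W$ the orthogonal projection, set

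$$\hat\sigma^2=|P_Wy|^2/\dim W.\tag{2.4}$$

Given a linear smoother $T:\mathbb R^N\to L^2(Q)$, estimate the model error by

$$\hat\eta=\big(\|Ty\|_Q^2-\hat\sigma^2\operatorname{tr}T^*T\big)_+^{1/2}.\tag{2.5}$$

We choose $T$ to minimize the convex criterion

$$B_t(T)=\sup_{f\in\mathcal F}\|T\bar f-\Pi f\|_Q^2+\|T^*T\|_F+t\operatorname{tr}T^*T,\tag{2.6}$$

with $t=0$ for known variance and $t=\tau$ for unknown variance.

**Minimax behavior:** From here on, $C$, $c$ and the constants implied by $\asymp$ are positive and depend only on $\beta,d,p$. In particular, they do not depend on $N$, the design, $L$, $Q$ or the functions in $V$.

**Theorem 1** *(a) Let $\sigma=1$ be known. For every design in $\mathbb R^d$ and every $L>0$,*

$$\rho\asymp r_\eta\asymp\min_TB_0(T)^{1/2}\asymp\Lambda(0).$$

*(b) Let $\sigma\in(0,1]$ be unknown. For every design in $[0,1]^d$ and every $0<L\le N^{\beta/(2d)}$,*

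$$r_\sigma\asymp\tau,\qquad \rho\asymp r_\eta\asymp\min_TB_\tau(T)^{1/2}\asymp\Lambda(\tau).$$

*These orders are attained by the estimators above and by a test that rejects for large $\hat\eta$.*

**Proof:** Given in the appendix.

**Remark 1** Any system gives a lower bound and any smoother gives an upper bound. The theorem says that the two methods always meet, up to constants. Both have a hierarchical interpretation. Problem (2.2) chooses the least favorable placement and shapes of random local effects. The optimal smoother is a best linear predictor in a random-effects model with a working noise covariance (Section A.3). We do not claim that the original HLR likelihood criterion attains these rates.

**Remark 2** The proof is unchanged if $n(\delta)$ counts only contrasts with at most $k$ nonzero entries, for a suitable $k=k(\beta,d)$. Thus, in the setting of (b), differences of bounded order suffice for rate-optimal variance estimation on every design.

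## 3 Applications

### 3.1 The price of an unknown noise level

Section A.4 shows that every design in the unit cube satisfies

$$\tau\le C\big(N^{-1/2}+L^2N^{-2\beta/d}\big).\tag{3.1}$$

**Corollary 1** *Assume the conditions of Theorem 1(b).*

*(i) We have $\Lambda(0)\le\Lambda(\tau)\le(2+2N\tau^2)^{1/4}\Lambda(0)$. In particular, if $\beta\ge d/4$ and $L\le1$, not knowing $\sigma$ costs only a constant factor, whatever the design and $Q$.*

*(ii) If $Q$ is the empirical distribution of the design, then $\Lambda(t)^2\le t+N^{-1/2}$. If also $N\tau^2$ exceeds a sufficiently large constant, then $\rho^2\asymp r_\eta^2\asymp r_\sigma\asymp\tau$.*

**Proof:** Given in Section A.7.

As an example, let $\beta<d/4$, $L=1$ and $V=\{0\}$, and let $Q$ be the empirical distribution. Take a regular grid in the cube on which $N_1$ sites are observed twice and the others once.

Disjoint bumps allow arbitrary signs of height $cN^{-\beta/d}$ at the sites. Hence, for $\delta<cN^{-\beta/d}$, every $\delta$-contrast involves a replicated observation, and $N_1\le n(\delta)\le2N_1$. Together with (3.1), this determines $\tau$. Single-site bumps of height $c\sqrt\tau$ match the upper bound in Corollary 1(ii). Therefore

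$$r_\sigma\asymp\min\{N^{-2\beta/d},(N_1+1)^{-1/2}\},\qquad\rho\asymp\min\{N^{-\beta/d},(N_1+1)^{-1/4}\}.$$

For known $\sigma$, bumps of height $cN^{-1/4}$ give $\rho\asymp N^{-1/4}$. So replication does not improve the rate until $N_1$ exceeds order $N^{4\beta/d}$. It recovers the known-variance rate only when $N_1$ is of order $N$.

### 3.2 Validation beside a nearly collinear design

Let $d=\beta=2$, $L=1$ and $V=\{0\}$. Write $x=(z,u)$. Place $N/2$ equispaced points on each of the segments $[0,1]\times\{0\}$ and $[0,1]\times\{\varepsilon\}$. Let $Q$ be uniform on $[0,1]\times\{b\}$, where $N^{-1/2}\le\varepsilon\le b/2$ and $b\le1$. Then, for known or unknown variance,

$$\rho\asymp r_\eta\asymp N^{-4/9}+b\,(N\varepsilon^2)^{-2/5}+b^2.\tag{3.2}$$

By Corollary 1(i) it suffices to treat known variance. Put $h_1=(N\varepsilon^2)^{-2/5}$ and $h_2=N^{-2/9}$.

For the lower bound, let $\chi$ be a smooth bump supported in $(-1/2,1/2)$ with $\chi(0)=1$. Let $\chi_0$ be a smooth cutoff equal to one on $[-1,1]$. We use three systems, with centers $z_j$ spaced one bandwidth apart.

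- The level effects $ch_2^2\chi((z-z_j)/h_2)$ have $\sum_j|\bar\psi_j|^4\le Cc^4N^2h_2^9\le1$. They give the term $h_2^2$.
- The slope effects $ch_1u\,\chi((z-z_j)/h_1)\chi_0(u/h_1)$ have $\sum_j|\bar\psi_j|^4\le Cc^4N^2\varepsilon^4h_1^5\le1$. They give the term $bh_1$ when $b\le h_1$.
- The single effect $cb^2\chi((u-b)/b)$ vanishes on the design. It gives the term $b^2$, which exceeds $bh_1$ when $b>h_1$.

For the upper bound, write

$$\phi(z,b)=\phi(z,0)+b\,\frac{\phi(z,\varepsilon)-\phi(z,0)}{\varepsilon}+O(b^2).$$

Fit the first term by linear least squares on intervals of length of order $h_2$. The difference quotient is Lipschitz in $z$; estimate it by averages on intervals of length of order $h_1$. The resulting smoother has bias $O(h_2^2+bh_1+b^2)$. Its two parts have ranks $O(1/h_2)$ and $O(1/h_1)$, and operator norms $O(N^{-1/2})$ and $O(b\varepsilon^{-1}N^{-1/2})$. The triangle inequality for the Schatten 4-norm gives

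$$\|T^*T\|_F^{1/2}\le CN^{-1/2}\big(h_2^{-1/4}+b\varepsilon^{-1}h_1^{-1/4}\big)=C(h_2^2+bh_1).$$

This proves (3.2). The smoother uses two bandwidths at every location, and their ratio can be a power of $N$.

## 4 Conclusion

Under the assumptions of Theorem 1, two quantities describe what a design reveals about the variance components of HLR. The count of near replicates fixes the attainable accuracy $\tau$ for the noise variance. The extremal value $\Lambda$ then fixes both the detection radius and the attainable accuracy for the model error. Ignorance of the noise level affects the second problem only through the number $\tau$.

The constants are not sharp and may grow quickly with the dimension. The procedures use $\beta$ and $L$, and we have not studied their computational cost. Adaptation to these parameters, attraction surfaces that are nonlinear in their parameters, unknown variance functions, and designs generated by the response itself are not covered.

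## References

Balakrishnan, S. & Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Annals of Statistics*, **47**, 1893–1927.

Baraud, Y., Huet, S., & Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Annals of Statistics*, **31**, 225–251.

Cai, T. T., Levine, M., & Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *Journal of Multivariate Analysis*, **100**, 126–136.

Carruth, J., Frei-Pearson, A., Israel, A., & Klartag, B. (2020). A coordinate-free proof of the finiteness principle for Whitney's extension problem. *Revista Matemática Iberoamericana*, **36**, 1917–1956.

Chhor, J. & Carpentier, A. (2021). Goodness-of-fit testing for Hölder-continuous densities: sharp local minimax rates. arXiv:2109.04346.

Christensen, R. (1989). Lack-of-fit tests based on near or exact replicates. *Annals of Statistics*, **17**, 673–683.

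Donoho, D. L., Liu, R. C., & MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, **18**, 1416–1437.

Fefferman, C. (2005a). A sharp form of Whitney's extension theorem. *Annals of Mathematics*, **161**, 509–577.

Fefferman, C. (2005b). A generalized sharp Whitney theorem for jets. *Revista Matemática Iberoamericana*, **21**, 577–688.

Guerre, E. & Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, **18**, 1139–1171.

Härdle, W. & Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. *Annals of Statistics*, **21**, 1926–1947.

Hjort, N. L. (2026). Local Bayesian regression. arXiv:2602.22203.

Ingster, Y. I. & Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. arXiv:0910.0936.

Ingster, Y. I. & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer.

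Javanmard, A. & Zhang, L. (2012). The minimax risk of truncated series estimators for symmetric convex polytopes. arXiv:1201.2462.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

Luli, G. K. (2010). $C^{m,\omega}$ extension by bounded-depth linear operators. *Advances in Mathematics*, **224**, 1927–2021.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Annals of Statistics*, **12**, 1215–1230.

Sadegh, P. & Öjelund, H. (n.d.). Hierarchical local regression. Manuscript, Department of Mathematical Modeling, Technical University of Denmark.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, **8**, 171–176.

Spokoiny, V. (2002). Variance estimation for high-dimensional regression models. *Journal of Multivariate Analysis*, **82**, 111–133.

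Wang, L., Brown, L. D., Cai, T. T., & Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, **36**, 646–664.

## Appendix: proofs of Theorem 1 and Corollary 1

Take $t=0$ in case (a) and $t=\tau$ in case (b), and write $\Lambda=\Lambda(t)$. We prove

$$c\Lambda\le\rho\le41\,r_\eta\le C\min_TB_t(T)^{1/2}\le C'\Lambda,$$

and $c\tau\le r_\sigma\le C\tau$ in case (b). Let $R$ be the orthogonal projection of $\mathbb R^N$ onto $\bar V^\perp$.

### A.1 A hierarchy of bandwidths

Let $D=\binom{m+d}{d}$ and define the scaled jet

$$J_{x,h}g=\big(h^{|a|-\beta}\partial^ag(x)\big)_{|a|\le m}\in\mathbb R^D.$$

Since $\alpha\le\beta-|a|\le\beta$,

$$(h'/h)^\alpha|J_{x,h'}g|\le|J_{x,h}g|\le(h'/h)^\beta|J_{x,h'}g|\qquad(h\le h').\tag{A.1}$$

Taylor's formula gives

$$|J_{x,h}g-J_{z,h}g|\le C\lambda^\alpha\big(|J_{z,h}g|+\|g\|_\beta\big)\qquad(|x-z|\le\lambda h,\ \lambda\le1).\tag{A.2}$$

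For a fixed smooth $\chi$ supported in the unit ball and $h\le H$, the formulas of Taylor and Leibniz give

$$\|\chi((\cdot-z)/h)\,g\|_\beta\le C_{\chi,H}\big(|J_{z,h}g|+\|g\|_\beta\big).\tag{A.3}$$

**Lemma 1** *Let $\|\cdot\|_X$ be a seminorm on the bounded continuous functions such that $|f|\le|g|$ implies $\|f\|_X\le\|g\|_X$. There are countable families of functions $\Psi_1,\dots,\Psi_M$ with these properties:*

1. *Every member $\psi$ satisfies $\|\psi\|_\beta\le L/2$ and $\|\psi\|_X\le1$.*
2. *Members of the same family are supported in disjoint closed balls.*
3. *If $g\in K$ and $\|g\|_X\le1$, then $|g(x)|\le C\sup_\psi|\psi(x)|$ for every $x$, the supremum being over all the families.*

*Both $M$ and $C$ depend only on $\beta$ and $d$.*

**Proof:** By rescaling the functions and the seminorm, assume $L=1$. Put $\|g\|=\max(\|g\|_\beta,\|g\|_X)$ on the Hölder space.

*Bandwidths.* For $1\le k\le D$ let

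$$b_k(x,h)=\sup_{\dim E=k}\ \min_{0\ne g\in E}\frac{|J_{x,h}g|}{\|g\|},$$

where $E$ ranges over linear subspaces. This is positive, because every jet is attained by a smooth function of compact support. Also $b_k(x,1)\le\sqrt D$. By (A.1), $b_k(x,\cdot)$ decreases continuously and strictly from $\infty$ to $0$. Define $h_k(x)$ by $b_k(x,h_k(x))=1$. Then

$$0<h_D(x)\le\dots\le h_1(x)\le D^{1/(2\alpha)}.$$

Fix $z$ and $k$, and write $h=h_k(z)$. Choose a $k$-dimensional space $E_{z,k}$ on which $\|g\|\le2|J_{z,h}g|$. By (A.2), there is $\lambda=\lambda(\beta,d)\in(0,1]$ such that

$$|J_{x,h}g|\ge\tfrac12|J_{z,h}g|\ge\tfrac14\|g\|\qquad(g\in E_{z,k},\ |x-z|\le\lambda h).\tag{A.4}$$

Thus $b_k(x,h)\ge1/4$. With $c_0=4^{-1/\alpha}$, (A.1) gives

$$|x-z|\le\lambda h_k(z)\quad\Longrightarrow\quad h_k(x)\ge c_0h_k(z).\tag{A.5}$$

*Kernels.* For each $k$, the Vitali covering lemma gives a countable set of centers $z$ such that the balls $B(z,\lambda h_k(z)/20)$ are disjoint and the balls $B(z,\lambda h_k(z)/4)$ cover $\mathbb R^d$. Call the closed ball of radius $\lambda h_k(z)/2$ the kernel at $z$.

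If two kernels with the same $k$ meet, apply (A.5) at the center of the larger one. Their radii differ by a factor of at most $1/c_0$. Comparing volumes, each kernel meets at most $C$ others with the same $k$. Greedy coloring therefore splits the kernels into boundedly many sets of disjoint kernels.

*Effects.* At each center choose a basis $g_1,\dots,g_k$ of $E_{z,k}$ whose jets $J_{z,h}g_l$ are orthonormal. Then $\|g_l\|\le2$. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $B(0,\lambda/3)$ and supported in $B(0,\lambda/2)$. Set

$$\psi_l=c\,\chi((\cdot-z)/h)\,g_l.$$

By (A.3) and monotonicity of the seminorm, $\|\psi_l\|\le1/2$ for a small constant $c$. Grouping the effects by $k$, color and $l$ gives properties 1 and 2.

*Representation at a point.* Fix $x$, and abbreviate $h_k=h_k(x)$ and $J_k=J_{x,h_k}$. For each $k$ choose a center $z$ with $|x-z|\le\lambda h_k(z)/4$. By (A.5), applied at whichever of $x,z$ has the larger bandwidth, $h_k\asymp h_k(z)$. By (A.4) and (A.1), the effects $\psi_{k,1},\dots,\psi_{k,k}$ at this center satisfy

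$$|\theta|\le C\Big|J_k\sum_l\theta_l\psi_{k,l}\Big|\qquad(\theta\in\mathbb R^k).\tag{A.6}$$

Let $\|g\|\le1$. We construct $u_1,\dots,u_D$ such that $|J_ku_k|\le C$ and $g-u_k$ is a combination, with bounded coefficients, of the chosen effects with first index less than $k$. In particular $\|u_k\|\le C$. Start with $u_1=g$, which works because $b_1(x,h_1)=1$.

Given $u_k$ with $k<D$, put $\vartheta=(h_{k+1}/h_k)^\alpha$. If $\vartheta$ exceeds a small constant $\vartheta_0$, take $u_{k+1}=u_k$ and use (A.1). Otherwise choose $(\theta_0,\theta)\ne0$ so that

$$u=\theta_0u_k-\sum_l\theta_l\psi_{k,l}\qquad\text{satisfies}\qquad|J_{k+1}u|\le\|u\|.$$

If these $k+1$ functions are linearly independent, this is possible because $b_{k+1}(x,h_{k+1})=1$. If they are dependent, take $u=0$. By (A.1), $|J_ku|\le\vartheta\|u\|$, so (A.6) gives

$$|\theta|\le C\big(|\theta_0|\,|J_ku_k|+\vartheta\|u\|\big)\le C'|\theta_0|+C''\vartheta|\theta|.$$

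Choose $\vartheta_0=1/(2C'')$. Then $|\theta|\le2C'|\theta_0|$. Hence $\theta_0\ne0$, and $u_{k+1}=u/\theta_0$ has the required properties.

For $k=D$, (A.6) shows that the $D$ jets form a basis in which $J_Du_D$ has bounded coefficients. Thus $g(x)$ is a combination of at most $D^2$ values $\psi_{k,l}(x)$ with bounded coefficients. There were at most $D$ steps, so all constants depend only on $\beta,d$. This proves property 3. ∎

### A.2 From ellipsoids to systems

**Lemma 2** *Let $S$ be a positive semidefinite $N\times N$ matrix with $\|S\|_F\le1$. Suppose that $e_1,\dots,e_n$ satisfy $\sum_i\theta_ie_i\in K$ whenever $|\theta|\le1$, and*

$$\sum_i(R\bar e_i)(R\bar e_i)^\top\preceq tI+S.$$

*Then $\sum_i\eta(e_i)^2\le C\Lambda^2$.*

**Proof:** Call $e=\sum_i\theta_ie_i$ with $|\theta|=1$ a unit combination. By Cauchy–Schwarz, $(R\bar e)(R\bar e)^\top\preceq tI+S$, so $|R\bar e|^2\le t+1$. Choose $v\in V$ with $\bar e-\bar v=R\bar e$. The one-element system $\{e-v\}$ is admissible in (2.2), and therefore

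$$\eta(e)\le\Lambda.\tag{A.7}$$

This settles the case $\Lambda=0$, so assume $\Lambda>0$.

An orthogonal transformation of $(e_1,\dots,e_n)$ changes neither the hypotheses nor the sum to be bounded. We may thus assume that all but at most $2p$ of the $e_i$ satisfy both $\bar e_i\perp\bar V$ and $e_i\perp V$ in $L^2(Q)$. By (A.7), the exceptions contribute at most $2p\Lambda^2$. Discard them. Every unit combination of the remaining functions satisfies

$$\bar e\bar e^\top\preceq tI+S,\qquad\|e\|_Q\le\Lambda.$$

We now choose a seminorm adapted to $S$. Define a measure on the indices $\{1,\dots,N\}$, of total mass at most one, by

$$\mu(A)=\frac12\Big(\sum_{i\in A}\sum_{l=1}^NS_{il}^2+\frac{|A|}N\Big).$$

Writing $\bar f_A$ for the subvector indexed by $A$, put

$$\|f\|_X=\max\Big\{\max_{A\ne\emptyset}\frac{|\bar f_A|}{(t+\sqrt{\mu(A)})^{1/2}},\ \frac{\|f\|_Q}{\Lambda}\Big\}.$$

This seminorm satisfies the hypothesis of Lemma 1. A unit combination has

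$$|\bar e_A|^2\le t+\|S_{AA}\|_F\le t+\sqrt{2\mu(A)},$$

so $\|e\|_X\le2$. At each $x$, some unit combination has the value $(\sum_ie_i(x)^2)^{1/2}$. Applying Lemma 1 to half of that combination and integrating gives

$$\sum_i\|e_i\|_Q^2\le C\sum_{l=1}^M\sum_{\psi\in\Psi_l}\|\psi\|_Q^2.\tag{A.8}$$

Consider finitely many members $\psi_j$ of one family. Their signed sums lie in $K$, since at most two terms contribute to any Hölder difference. The sets $A_j=\{i:\psi_j(x_i)\ne0\}$ are disjoint, and $\|\psi_j\|_X\le1$. Hence

$$\sum_j(|\bar\psi_j|^2-t)_+^2\le\sum_j\mu(A_j)\le1.$$

It follows that $\sum_j\|\Pi\psi_j\|_Q^2\le\Lambda^2$.

The $\psi_j$ are also orthogonal in $L^2(Q)$, with norms at most $\Lambda$. Bessel's inequality, applied to each member of an orthonormal basis of $V$ in $L^2(Q)$, gives $\sum_j\|(I-\Pi)\psi_j\|_Q^2\le p\Lambda^2$. Each inner sum in (A.8) is therefore at most $(1+p)\Lambda^2$. ∎

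### A.3 The smoother

**Lemma 3** *The minimum of $B_t$ is attained and is at most $C\Lambda^2$.*

**Proof:** By the Arzelà–Ascoli theorem, $K$ is compact and metrizable under locally uniform convergence. For a probability measure $\pi$ on $K$ and a matrix $S$ as in Lemma 2, put

$$\Phi(T;\pi,S)=\int\|TR\bar g-\Pi g\|_Q^2\,d\pi(g)+\operatorname{tr}\big(T^*T(tI+S)\big).$$

The pairs $(\pi,S)$ form a compact convex set, with weak convergence for $\pi$. The function $\Phi$ is continuous and affine in $(\pi,S)$, and continuous and convex in $T$. The minimax theorem (Sion, 1958) gives

$$\inf_T\sup_{\pi,S}\Phi=\sup_{\pi,S}\inf_T\Phi.$$

The function $T\mapsto\sup\Phi$ is convex, continuous and coercive on the Hilbert space of linear maps, so it has a minimizer. We have $B_t(TR)\le\sup\Phi(T;\cdot)$. Conversely, if $B_t(T)<\infty$, then $T$ vanishes on $\bar V$ and $B_t(T)=\sup\Phi(T;\cdot)$. Hence $\min B_t=\min_T\sup\Phi$, and it remains to bound $\inf_T\Phi$ for fixed $(\pi,S)$.

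Let $g\sim\pi$ and $\zeta\sim\mathcal N(0,tI+S)$ be independent, and set $Y=R\bar g+\zeta$. Then $\Phi=E\|TY-\Pi g\|_Q^2$. In the $L^2$ space of $(g,\zeta)$, let $(\xi_i)$ be an orthonormal basis of the orthogonal complement of the coordinates of $Y$. By orthogonal projection,

$$\inf_T\Phi=\sum_i\eta(e_i)^2,\qquad e_i=E[\xi_ig].$$

For a finitely supported $\theta$ with $|\theta|\le1$, we have $E|\sum_i\theta_i\xi_i|\le1$. Since $K$ is compact, convex and symmetric, $\sum_i\theta_ie_i\in K$. Next, $E[\xi_iY]=0$ gives $R\bar e_i=-E[\xi_i\zeta]$. By Bessel's inequality, for every $w\in\mathbb R^N$,

$$\sum_i(w^\top R\bar e_i)^2\le E(w^\top\zeta)^2=w^\top(tI+S)w.$$

Lemma 2 now bounds every partial sum of $\sum_i\eta(e_i)^2$ by $C\Lambda^2$. ∎

The outer supremum over $(\pi,S)$ is attained by upper semicontinuity. At a maximizing pair, the optimal $T$ is a best linear predictor of $\Pi g$ from $Y$, as stated in Remark 1.

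### A.4 Upper bounds

*Noise variance.* If $n(\delta)\le2p$, the error of $\hat\sigma^2=1$ is at most $1\le2\tau\sqrt{2p+1}$. Otherwise $k=\dim W\ge n(\delta)/2$, and $|P_W\bar\phi|^2\le n(\delta)\delta^2\le2k\delta^2$. Expanding (2.4) gives

$$E|\hat\sigma^2-\sigma^2|\le2\delta^2+2\delta\sqrt{2/k}+\sqrt{2/k}\le C\tau.$$

Thus $E|\hat\sigma^2-\sigma^2|\le Ct$ in both cases of the theorem.

*Model error.* Put $G=T^*T$ and $a=\|T\bar\phi\|_Q$. The expression inside (2.5) is $a^2+u+v$, where

$$u=2\sigma\,\epsilon^\top G\bar\phi,\qquad v=\sigma^2(\epsilon^\top G\epsilon-\operatorname{tr}G)+(\sigma^2-\hat\sigma^2)\operatorname{tr}G.$$

We have $|\hat\eta-a|\le|u|/a+|v|^{1/2}$. If $a=0$, then $u=0$ and the first term is omitted. Moreover,

$$E|u|\le2a\|G\|_F^{1/2},\qquad E|v|\le\sqrt2\|G\|_F+Ct\operatorname{tr}G,\qquad|a-\eta(\phi)|\le\|T\bar\phi-\Pi\phi\|_Q.$$

Hence $E|\hat\eta-\eta(\phi)|\le CB_t(T)^{1/2}$.

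*Testing.* If an estimator has maximal mean error at most $r>0$, reject when $\hat\eta>20r$. By Markov's inequality, this test has level at most $0.05$ and power at least $0.95$ when $\eta(\phi)\ge41r$. So $\rho\le41r_\eta$.

*Proof of (3.1).* If $N<2D$, use $\tau\le1$. Otherwise divide the cube into $k^d$ equal cells, with $k=\lfloor(N/(2D))^{1/d}\rfloor$. Within each cell, form as many disjoint groups of $D+1$ observations as possible. At most $Dk^d\le N/2$ observations are left over, so there are at least $N/(2D+2)$ groups. Each group supports a unit vector that annihilates all polynomials of degree at most $m$. By Taylor's formula, this vector is a $CLk^{-\beta}$-contrast. This proves (3.1).

### A.5 Designs with few near replicates

We use two published extension theorems. For a function $u$ on a finite set $E\subset\mathbb R^d$, let $\|u\|_E=\inf\{\|g\|_\beta:g=u\text{ on }E\}$. There are constants $k$ and $C$, depending only on $m$ and $d$, for which the following hold for every finite $E$.

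- **Finiteness** (Fefferman, 2005b). We have $\|u\|_E\le C\max\{\|u\|_A:A\subset E,\ |A|\le k\}$.
- **Linear extension of bounded depth** (Luli, 2010). There is a linear map $\mathcal E_0$ such that $\mathcal E_0u=u$ on $E$ and $\|\mathcal E_0u\|_\beta\le C\|u\|_E$. For each $x\in\mathbb R^d$, the linear functional $u\mapsto(\mathcal E_0u)(x)$ involves at most $k$ of the values of $u$.

We may assume $k\ge D+1\ge2$.

**Lemma 4** *For each $\delta>0$ there are a set $Z$ of at most $Cn(\delta)$ indices and a linear map $\mathcal E$ from $\mathbb R^{Z^c}$ to the Hölder space such that*

$$(\mathcal Eu)(x_i)=u_i\quad(i\notin Z),\qquad(\mathcal Eu)(x_i)=0\quad(i\in Z),\qquad\|\mathcal Eu\|_\beta\le\frac{CL}\delta\max_i|u_i|.$$

**Proof:** Take a maximal collection of disjointly supported $\delta$-contrasts with at most $k$ nonzero entries each. The union $Z_0$ of their supports has at most $kn(\delta)$ elements. The points $x_i$ with $i\notin Z_0$ are distinct, since a repeated point would supply another contrast.

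Let $A\subset Z_0^c$ with $|A|\le k$. By maximality, the compact symmetric convex set $\{\bar g_A:g\in K\}$ has support function greater than $\delta$ in every unit direction. It therefore contains the Euclidean ball of radius $\delta$. By finiteness, every function $u$ on $E=\{x_i:i\notin Z_0\}$ satisfies

$$\|u\|_E\le C\sqrt k\,(L/\delta)\max_i|u_i|.$$

Let $\mathcal E_0$ be the extension operator for $E$. Its values at the points $x_i$, $i\in Z_0$, involve at most $k|Z_0|$ coordinates of $u$ in total. Add those indices to $Z_0$ to obtain $Z$. The restriction of $\mathcal E_0$ to vectors that vanish on $Z\setminus Z_0$ is the required map. ∎

### A.6 Lower bounds

Choose a system admissible in (2.2) with $\sum_j\eta(\psi_j)^2\ge\Lambda^2/2$. Let $\xi_j$ be independent random signs, and let $\kappa\in(0,1/4]$ be a constant to be fixed below.

*The prior in case (a).* Take $\sigma=1$ and $\phi=\kappa\sum_j\xi_j\psi_j\in\mathcal F$. Put $w_j=\bar\psi_j$ and $\zeta=\epsilon$.

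*The prior in case (b).* Apply Lemma 4 with $\delta^2=\tau/2$. By (2.3), $(n(\delta)+1)^{-1/2}\ge\tau/2$, so

$$|Z|\le C/\tau^2.\tag{A.9}$$

By (3.1) and the bound on $L$, we have $\tau\le CN^{-\min(1/2,\beta/d)}$. Fix an integer $q=q(\beta,d)\ge3$ for which $N\tau^{2q}\le C$.

Let $U_i$, $i\notin Z$, be independent of each other and of the signs, each distributed according to the $q$-point Gauss–Hermite quadrature rule. This law is symmetric and bounded, and its first $2q-1$ moments are those of $\mathcal N(0,1)$.

Call $j$ *small* if $|\bar\psi_j|^2\le2\tau$, and *large* otherwise. Let $u_j$ be the restriction of $\bar\psi_j$ to $Z^c$. Put $s=\kappa\sqrt{2\tau}<1/2$, and take

$$\sigma^2=1-s^2,\qquad\phi=\kappa\sum_j\xi_j\psi_j+\mathcal E\Big(sU-\kappa\sum_{j\text{ small}}\xi_ju_j\Big).\tag{A.10}$$

Outside $Z$, the second term erases the small effects from the data and replaces them by an imitation of noise. Because the supports are disjoint, the argument of $\mathcal E$ has entries bounded by $Cs$. The second term therefore has Hölder norm at most $C\kappa L$, and $\phi\in\mathcal F$ for small $\kappa$.

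For large $j$ put $w_j=\bar\psi_j$. For small $j$ let $w_j$ equal $\bar\psi_j$ on $Z$ and zero elsewhere. Put $\zeta_i=sU_i+\sigma\epsilon_i$ outside $Z$, and $\zeta_i=\sigma\epsilon_i$ on $Z$.

*The data are close to pure noise.* In both cases

$$y=\kappa\sum_j\xi_jw_j+\zeta,$$

where $\zeta$ is independent of the signs and the $w_j$ have disjoint supports. Also $\sum_j|w_j|^4\le C$. In case (a) this is the constraint in (2.2). In case (b), a large index satisfies $|w_j|^2\le2(|\bar\psi_j|^2-\tau)$, so the large indices contribute at most $4$. At most $|Z|$ small indices have $w_j\ne0$, and by (A.9) they contribute at most $4\tau^2|Z|\le C$.

In case (b) we next compare $\zeta$ with $\mathcal N(0,I)$. For $i\notin Z$, Mehler's formula shows that the $\chi^2$ divergence of $\zeta_i$ from $\mathcal N(0,1)$ is

$$\sum_{l\ge2q}s^{2l}\frac{(EH_l(U_i))^2}{l!}\le Cs^{4q}.$$

Here $H_l$ are the Hermite polynomials orthogonal under $\mathcal N(0,1)$. The terms with $1\le l<2q$ vanish by moment matching, and the series converges at $s=1/2$ because $U_i$ is bounded. For $i\in Z$ the Kullback–Leibler divergence is at most $Cs^4$. The total Kullback–Leibler divergence is therefore at most

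$$C(Ns^{4q}+|Z|s^4)\le C\kappa^4.$$

By Pinsker's inequality, replacing $\zeta$ with standard normal noise changes the law of $y$ by at most $C\kappa^2$ in total variation.

With standard normal noise, the $\chi^2$ divergence of the law of $y$ from $\mathcal N(0,I)$ is

$$\prod_j\cosh(\kappa^2|w_j|^2)-1\le e^{C\kappa^4}-1.$$

Fix $\kappa$ so small that, in both cases, the marginal law of $y$ is within $1/16$ of $\mathcal N(0,I)$ in total variation. The latter is the law of the data when $\phi=0$ and $\sigma=1$.

*Noise variance.* In case (b), the two hypotheses have variances that differ by $s^2$. The mean absolute errors of any estimator under them sum to at least $15s^2/16$. Hence $r_\sigma\ge c\tau$.

*The model error is large.* In case (a), $E\eta(\phi)^2\ge\kappa^2\Lambda^2/2$. In case (b),

$$E\eta(\phi)^2=\kappa^2\sum_{j\text{ large}}\eta(\psi_j)^2+\kappa^2\sum_{j\text{ small}}\eta(\psi_j-\mathcal Eu_j)^2+s^2\|\Pi\mathcal E\|_F^2.\tag{A.11}$$

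For small $j$, the vectors $u_j$ are orthogonal and $|u_j|^2\le2\tau$. So the last term is at least $\kappa^2\sum_{j\text{ small}}\eta(\mathcal Eu_j)^2$. Since $\eta(\psi_j)^2\le2\eta(\psi_j-\mathcal Eu_j)^2+2\eta(\mathcal Eu_j)^2$, in both cases

$$E\eta(\phi)^2\ge\kappa^2\Lambda^2/4.$$

Now $\Pi\phi$ is a sum of fixed Hilbert space vectors with independent symmetric coefficients of variance one and fourth moment at most three. Expanding gives $E\eta(\phi)^4\le3(E\eta(\phi)^2)^2$. By the Paley–Zygmund inequality,

$$P\{\eta(\phi)\ge\kappa\Lambda/4\}\ge3/16.$$

Suppose $\Lambda>0$ and a test of level $0.05$ had power $0.95$ at radius $\kappa\Lambda/4$. Its rejection probability under the prior would be at least $0.95\cdot3/16>0.17$. By the total variation bound it is at most $0.05+1/16<0.12$. This contradiction gives $\rho\ge\kappa\Lambda/4$ and completes the proof of Theorem 1. ∎

### A.7 Proof of Corollary 1

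In any system, at most $N$ of the vectors $\bar\psi_j$ are nonzero.

(i) The first inequality is immediate from (2.2). A system admissible for $\Lambda(\tau)$ satisfies $\sum_j|\bar\psi_j|^4\le2+2N\tau^2$. Multiplying it by $(2+2N\tau^2)^{-1/4}$ makes it admissible for $\Lambda(0)$. The last assertion follows from (3.1).

(ii) For the empirical distribution, Cauchy–Schwarz gives

$$\sum_j\eta(\psi_j)^2\le N^{-1}\sum_j|\bar\psi_j|^2\le t+N^{-1/2}.$$

Suppose that $N\tau^2$ is sufficiently large. Then (A.9) and $\tau\le1$ give $|Z|+p\le N/2$. The map $\mathcal E$ sends the coordinate vectors to functions that are orthogonal in $L^2(Q)$ and have squared norm $1/N$. Hence

$$\|\Pi\mathcal E\|_F^2\ge(N-|Z|-p)/N\ge1/2.$$

By (A.11), $E\eta(\phi)^2\ge\kappa^2\tau$. The final argument of Section A.6 gives $\rho\ge c\sqrt\tau$, and Theorem 1(b) completes the proof. ∎
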